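# How Short Can the Chains Be? Warm Starts in Nonparametric Regression on Posterior Resamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Hong (2014) estimate a posterior mean function by running $m$ Metropolis–Hastings steps at each of $n$ observations and smoothing the chain averages. Their theory treats the draws as correctly centred and lets $m\to\infty$. This paper asks where the chains should start and how short they can then be.

We consider a bounded function of the parameter. The sampler is reversible, satisfies a Doeblin condition, is Lipschitz in the data, and has positive autocovariances that decay at its convergence rate $\kappa$. The data may be independent, a stationary scalar autoregression or a random walk, with smooth densities. Our bandwidth condition admits the usual bandwidth in up to three dimensions and requires undersmoothing in more.

Suppose that $m$ is fixed and that each chain starts where the chain at the nearest earlier observation stopped. With $N$ observations in the kernel window, the Monte Carlo mean squared error is then $N^{-\min\{1,\,2(1-\kappa^m)\}+o(1)}$. The standard rate holds, with asymptotic normality, if the chains are longer than the half-life of the sampler. If they are shorter, a power of $N$ is lost, and no bias correction based on the data recovers it. Starting instead from the *latest* observation in the same small cell removes the threshold. One step per observation then gives the limit distribution found by Gao and Hong for long chains.

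*Key words*: Markov chain Monte Carlo; nearest-neighbour tree; nonparametric regression; nonstationary time series; phase transition.

*JEL Classification*: C11, C14, C15, C22.

## 1 Introduction

Bayesian computation often has to be repeated over many related posterior distributions. Gao and Hong (2014, Section 3) run a chain of length $m$ at every observation $X_i$ and regress the chain averages on the $X_i$. Smoothing reduces the simulation noise of the chains, but it does not reduce a starting error that they share. With thousands of chains, the way they are started therefore matters.

The literature offers three approaches to such errors. The first runs every chain to equilibrium. Plummer (2015) explains why simply carrying one chain across independently drawn targets fails. The second removes the bias exactly, by running a coupled pair of chains at each target until they meet (Jacob, O'Leary and Atchadé 2020). The third passes states between similar targets. Mathews *et al* (2024) move a particle system along a short tour of the targets, with guarantees that require a mixing time at every stage. The idea that a chain can follow a slowly changing kernel also underlies adaptive MCMC (Roberts and Rosenthal 2007).

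When observations arrive in sequence, the obvious warm start is the final state at the nearest earlier observation. The distance between the two targets tends to zero, so one might expect any chain length to suffice. This is false. The same state is handed to several later chains, and their errors become correlated along a random tree. We determine exactly when this changes the rate of convergence.

The threshold that emerges, an eigenvalue of one half, is familiar from Pólya urns (Athreya and Karlin 1968). The closest result known to us is Theorem 2.13 of Janson, Mailler and Villemonais (2021), which gives limit laws in all three regimes when there is a single kernel and the donor is chosen uniformly from the past. Rohe (2019) finds a related threshold for referral sampling.

In our problem the donor is chosen geometrically, the kernel changes with the observation, and the data may be dependent. Depths and degrees in the nearest-neighbour tree are studied by Lichev and Mitsche (2024). Aldous (2018) uses time reversal to bound the displacement of ancestors in the plane, and we borrow that device. Our main technical step is a displacement bound under a change of measure that discounts each generation. We know of no earlier fluctuation theory for a Markov chain indexed by this tree.

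Under the assumptions stated below, the paper contributes:

a) the Monte Carlo error rate of nearest-neighbour starts, with a threshold that is the same in every dimension and for stationary and unit root data;

b) a central limit theorem, with an explicit variance, for chains longer than the half-life; and

c) a starting rule that needs only one step per observation, with no burn-in.

Section 2 describes the estimator and the assumptions. Sections 3 and 4 treat the two starting rules, and Section 5 gives examples. Section 6 concludes, and Section 7 contains the proofs.

## 2 Models and Estimation Methods

### 2.1 Motivation

Let $\Pi_z$ be the posterior distribution of $\theta$ given $z\in R^r$, and let $g(z)=\Pi_z\psi$ for a known function $\psi$. Let $P_z$ be a Markov kernel that leaves $\Pi_z$ invariant. At observation $X_i$ we take a starting value $\theta_{i0}$ and draw $\theta_{ij}\sim P_{X_i}(\theta_{i,j-1},\cdot)$ for $j=1,\dots,m$, using fresh random numbers.

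Fix a point $x$. The estimator of Gao and Hong (2014) is
$$
g_{mn}(x)=\frac{\sum_{i=1}^n w_i\,m^{-1}\sum_{j=1}^m\psi(\theta_{ij})}{\sum_{i=1}^n w_i},\qquad w_i=L\Big(\frac{X_i-x}{b}\Big).
$$
Its error is the sum of two terms. The smoothing error $\sum_iw_ig(X_i)/\sum_iw_i-g(x)$ does not involve the sampler. We study the Monte Carlo error
$$
\Delta_n=\frac{S}{\sum_iw_i},\qquad S=\sum_iw_ie_i,\qquad e_i=\frac1m\sum_{j=1}^m\psi(\theta_{ij})-g(X_i),
$$
with $\Delta_n=0$ if the window is empty.

Write $P=P_x$ and $\Pi=\Pi_x$. If every chain starts at the same point $\theta_*$, Lemma 7.1 below gives
$$
E[\Delta_n|X_1,\dots,X_n]=\frac1m\sum_{j=1}^m\big(P^j\psi(\theta_*)-g(x)\big)+O(b/m).
$$
This is generally of order $1/m$. With $N$ observations in the window, it is then negligible against $(mN)^{-1/2}$ only if $m/N\to\infty$.

### 2.2 Starting rules

We compare two sequential rules. In both, a chain with no donor starts at $\theta_*$.

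- **Nearest-neighbour rule**: set $\theta_{i0}=\theta_{km}$, where $X_k$ is the closest of $X_1,\dots,X_{i-1}$ to $X_i$.
- **Relay rule**: divide $R^r$ into cubes of side $\delta$. Set $\theta_{i0}=\theta_{km}$, where $k<i$ is the latest index with $X_k$ in the same cube as $X_i$.

### 2.3 Assumptions

The letters $c$ and $C$ denote positive constants that may change from line to line. For measures, $\|\cdot\|$ is the total variation distance. Define
$$
\gamma_j=\mathrm{Cov}_\Pi(\psi,P^j\psi),\qquad \tau_j=\sup_\theta\|P^j(\theta,\cdot)-\Pi\|,\qquad \lambda(x)=\gamma_0+2\sum_{j\ge1}\gamma_j .
$$

**Assumption 2.1**: (i) The function $\psi$ is bounded. The kernel $P$ is reversible, and $P(\theta,\cdot)\ge c\,\Pi$ for all $\theta$. For $z,z'$ near $x$, $\sup_\theta\|P_z(\theta,\cdot)-P_{z'}(\theta,\cdot)\|\le C\|z-z'\|$.

(ii) All $\gamma_j$ are positive, and $\gamma_j^{1/j}$ and $\tau_j^{1/j}$ converge to the same $\kappa\in(0,1)$.

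(iii) Moreover, $\gamma_j\ge c\kappa^j$ and $\tau_j\le C\kappa^j$.

**Assumption 2.2**: $L$ is a Lipschitz probability density supported in the unit ball, $m\ge1$ is fixed, and $b\le n^{-c}$.

Let $B$ be the ball with centre $x$ and radius $\sqrt b$. Let $\mathcal G$ be generated by the times at which the data visit $B$ and the values of the data at all other times. Let $M$ be the number of visits, and put $N=Mb^{r/2}$.

**Assumption 2.3**: There are events $G_n\in\mathcal G$, with probability tending to one, on which:

(i) given $\mathcal G$, the visited points have a positive joint density on $B^M$, which changes by a factor of at most $1+1/\log n$ when one point is moved; and

(ii) $N\ge n^c$ and $b^2N^{1-2/r}\le n^{-c}$.

Assumption 2.1(ii) says that $\psi$ reflects the slowest mode of the sampler. Part (iii) is used only for exact orders at and beyond the threshold.

Assumption 2.3(i) holds for i.i.d. data whose density is positive and Lipschitz near $x$. It also holds for the scalar model $X_i=\phi X_{i-1}+u_i$ with $X_0=0$ and $-1<\phi\le1$. Here the $u_i$ are i.i.d. with mean zero and finite variance, and their density is either normal or has a Lipschitz logarithm. To see this, note that moving one visit alters two factors of the joint density. The logarithm changes by $O(\sqrt{b\log n})$, on a $\mathcal G$-event of probability tending to one.

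In probability, $N$ is of order $nb^r$ in the stable cases and of order $\sqrt n\,b$ when $\phi=1$ (Wang and Phillips 2009). The last condition in (ii) is automatic for $r\le2$. For $r=3$ it holds at the usual bandwidth, for which $N\asymp b^{-4}$. For $r\ge4$ it requires a smaller bandwidth.

## 3 Estimation based on Nearest-Neighbour Starts

Put $\rho=\kappa^m$. Then $\rho<1/2$ exactly when $m$ exceeds the half-life $\log2/\log(1/\kappa)$. Define
$$
\epsilon_N^2=\begin{cases}N^{-1},&\rho<1/2,\\ N^{-1}\log N,&\rho=1/2,\\ N^{-2(1-\rho)},&\rho>1/2.\end{cases}
$$
The next two theorems are proved in Sections 7.2 and 7.3.

**Theorem 3.1**: *Let Assumptions 2.1(i)(ii), 2.2 and 2.3 hold, and use the nearest-neighbour rule. Let $a_n$ be any function of the data. The following hold uniformly on $G_n$ as $n\to\infty$.*

*(i) We have*
$$
E[\Delta_n^2|\mathcal G]=N^{-\min\{1,\,2(1-\rho)\}+o(1)},
$$
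*and a lower bound of the same form holds for $E[(\Delta_n-a_n)^2|\mathcal G]$.*

*(ii) If $\rho<1/2$, or if Assumption 2.1(iii) holds, then*
$$
E[\Delta_n^2|\mathcal G]\asymp\epsilon_N^2\qquad\text{and}\qquad \Pr\big(|\Delta_n-a_n|\ge c\,\epsilon_N\,\big|\,\mathcal G\big)\ge c .
$$

The threshold has a simple explanation. The noise drawn at the $k$-th visit to $B$ is passed to its descendants, shrinking by $\rho$ in each generation. Its total influence is of order $(M/k)^\rho$. The sum of the squared influences is dominated by late visits if $\rho<1/2$ and by early visits if $\rho>1/2$.

For the limit distribution, join each draw to the draw from which it was generated. Let $\mathrm{dist}(is,jt)$ be the distance between $\theta_{is}$ and $\theta_{jt}$ in the resulting tree. Put
$$
c_{ij}=\frac1{m^2}\sum_{s,t=1}^m\gamma_{\mathrm{dist}(is,jt)},\qquad V_n=\sum_{i,j}w_iw_jc_{ij}.
$$

**Theorem 3.2**: *Under the conditions of Theorem 3.1 with $\rho<1/2$, the ratios $V_n/N$ and $N/V_n$ are bounded in probability, and*
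$$
\frac{\sum_iw_i}{\sqrt{V_n}}\,\Delta_n\to_D\mathcal N(0,1).
$$

The variance $V_n$ depends only on the data and the autocovariances of the sampler at $x$.

## 4 Estimation based on Relay Starts

Under the relay rule each final state is used at most once, so the tree becomes a collection of paths. Assumption 2.3 is no longer needed.

**Assumption 4.1**: There are constants $\nu_n\to\infty$ such that:

(i) the number of observations within $2b$ of $x$ is $O_P(\nu_n)$, $\nu_n/\sum_iw_i=O_P(1)$, and $\sum_iw_i^2/\sum_iw_i\to_P\int L^2$; and

(ii) $\delta=o(b)$, $(b/\delta)^r=o(\nu_n^{1/2})$ and $\delta^2/b=o(\nu_n^{-1/2})$.

Part (i) is standard, with $\nu_n=nb^r$ for stationary data and $\nu_n=\sqrt n\,b$ for a random walk. A cube size satisfying (ii) exists whenever $b^2\nu_n^{1-2/r}\to0$, which is the bandwidth restriction met above. The next theorem is proved in Section 7.4.

**Theorem 4.1**: *Let Assumptions 2.1(i), 2.2 and 4.1 hold with $\lambda(x)>0$, and use the relay rule. Then for every fixed $m\ge1$,*
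$$
\sqrt{m\sum_{i=1}^nw_i}\;\Delta_n\to_D\mathcal N\Big(0,\ \lambda(x)\int L^2(v)\,dv\Big).
$$

This is the normalisation and the limit in Theorem 3.1 of Gao and Hong (2014). It holds here for $m=1$, from an arbitrary starting point, and for stationary and nonstationary data alike.

## 5 Examples

**Example 5.1** (independence sampler): Let $\psi(\theta)=\theta$, and let the prior have a positive density on a compact interval. Let the likelihood $f(z|\theta)$ be positive, continuous in $\theta$, and Lipschitz in $z$ uniformly in $\theta$. Use the prior as the proposal.

Write $p$ for the marginal density and $\omega(\theta)=f(x|\theta)/p(x)$. Then $P(\theta,\cdot)\ge\Pi/\max\omega$, and Assumption 2.1(i) holds. Also $\tau_j\le\kappa^j$, where
$$
\kappa=1-\frac{p(x)}{\max_\theta f(x|\theta)} .
$$
We suppose that $f(x|\cdot)$ is not constant, so that $\kappa>0$. The rejection probability $R(\theta)$ is continuous with maximum $\kappa$. By Smith and Tierney (1996), for $j\ge1$,
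$$
P^j(\theta,d\theta')=T_j\big(\max\{\omega(\theta),\omega(\theta')\}\big)\,\Pi(d\theta')+R(\theta)^j\delta_\theta(d\theta'),
$$
where $T_j$ is nonnegative and nonincreasing. The first term is therefore a positive semidefinite kernel, and $\gamma_j\ge\int(\theta-g(x))^2R^j\,d\Pi$. Since also $\gamma_j\le C\tau_j$, Assumption 2.1(ii) holds.

Example 6.2 of Gao and Hong (2014) has a $\mathcal N(\theta,1)$ likelihood and a uniform prior on $[-3,3]$. Table 5.1 evaluates Theorem 3.1(i) for it.

**Table 5.1: Exponent $\alpha$ in the mean squared error $N^{-\alpha+o(1)}$ of nearest-neighbour starts**

| $x$ | $\kappa$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| 0 | 0.583 | 0.83 | 1 | 1 |
| 3 | 0.791 | 0.42 | 0.75 | 1 |

**Example 5.2** (finite parameter space): Let $P$ be a reversible matrix with positive entries and nonnegative eigenvalues. Suppose that its second eigenvalue $\kappa$ is positive and that $\psi$ is not orthogonal to the corresponding eigenspace. Diagonalising $P$ gives Assumption 2.1(ii)(iii).

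## 6 Conclusions and Discussions

Under our assumptions, regression on posterior resamples needs neither long chains nor burn-in, but the starting rule matters. Nearest-neighbour starts need chains longer than the half-life of the sampler. Relay starts need one step.

Several questions remain open. We have not found the limit distribution for $\rho\ge1/2$. The Doeblin condition excludes many samplers on unbounded parameter spaces. The usual bandwidth is not covered when $r\ge4$. The results are asymptotic, and no simulation study is reported.

## 7 Appendix

### 7.1 Lemmas

Write $\mathrm{osc}(h)=\sup h-\inf h$.

**Lemma 7.1**: *Let Assumption 2.1(i) hold, and let $\tau_j\le C\kappa_+^j$ with $0<\kappa_+<1$. Suppose that all points below lie within a small distance $u$ of $x$, and put $\bar\kappa=\kappa_++Cu$. Then $\|\Pi_z-\Pi_{z'}\|\le C\|z-z'\|$, and*
$$
\mathrm{osc}(P_{z_1}\cdots P_{z_j}h)\le C\bar\kappa^j\,\mathrm{osc}(h),
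$$
$$
\mathrm{osc}\big((P_{z_1}\cdots P_{z_j}-P_{z_1'}\cdots P_{z_j'})h\big)\le Cj\bar\kappa^j\max_s\|z_s-z_s'\|\,\mathrm{osc}(h).
$$

*Proof.* The seminorm $|h|_*=\sup_{j\ge0}\kappa_+^{-j}\mathrm{osc}(P^jh)$ is equivalent to $\mathrm{osc}(h)$. It satisfies $|Ph|_*\le\kappa_+|h|_*$ and $|(P_z-P_{z'})h|_*\le C\|z-z'\|\,|h|_*$. Iteration and telescoping give the two displays. The remaining claim follows from $(\Pi_z-\Pi_{z'})h=\sum_{j\ge0}\Pi_{z'}(P_z-P_{z'})P_z^jh$. ∎

**The local tree.** Until Section 7.4, probabilities are conditional on $\mathcal G$, we work on $G_n$, and $n$ is large. Put $\eta=\sqrt b$, $\varepsilon=1/\log n$ and $K=\lceil\eta^{-r}\rceil$. Then $N=M\eta^r\asymp M/K$ and $K\ge n^c$.

Relabel the visits to $B$ as $1,\dots,M$ in time order, and set $Y_i=(X_i-x)/\eta$. Then $w_i=w(Y_i)$, where $w(y)=L(y/\eta)$. Given any of the other points, each $Y_i$ has a density within a factor $1+\varepsilon$ of the uniform density on the unit ball.

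Let the parent $a(i)$ index the closest of $Y_1,\dots,Y_{i-1}$ to $Y_i$. Write $k\preceq i$ if $k$ is $i$ or an ancestor of $i$. Define
$$
\Lambda_k(i)=\{l>k:l\preceq i\},\qquad J_k(i)=|\Lambda_k(i)|,\qquad d_k(i,j)=|\Lambda_k(i)\,\triangle\,\Lambda_k(j)|.
$$
For fixed $t\in(0,1)$, put
$$
W_k(t)=\sum_{i\succeq k}w_it^{J_k(i)},\qquad U_k(t)=\sum_iw_it^{J_k(i)},\qquad H_k(t)=\sum_{i,j}w_iw_jt^{d_k(i,j)}.
$$
Then
$$
U_k^2\le H_k,\qquad (1-t)W_k=U_k-U_{k-1},\qquad (1-t^2)\sum_{k>K}W_k^2\le H_K. \tag{7.1}
$$
The first relation uses $d_k(i,j)\le J_k(i)+J_k(j)$. The second uses $J_{k-1}(i)=J_k(i)+1\{k\preceq i\}$. For the third, expand the squares and sum a geometric series over the common ancestors of $i$ and $j$.

Finally, let $v(t)=N\int_1^Ns^{2t-2}ds$. Then $v(\rho)\asymp N^2\epsilon_N^2$ and $v(t)\ge c\max(N,N^{2t})$.

**Time reversal.** Let $Z_1,\dots,Z_M$ be the $Y_i$ in uniformly random order, and call them sites. Their joint density also satisfies Assumption 2.3(i).

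Given the sites, delete them in the order $Y_M,Y_{M-1},\dots$, so that $l$ sites remain just before step $l$. Exchanging two sites in the time order changes the joint density by a factor of at most $(1+\varepsilon)^2$. Given the earlier deletions, each remaining site is thus deleted at step $l$ with probability $(1+O(\varepsilon))/l$.

Place a token on each of $Z_1,\dots,Z_q$, where $q=1$ or $2$. When its site is deleted, a token jumps to the nearest remaining site. A token starting at $Y_i$ follows the ancestors of $i$, and has made $J_k(i)$ jumps when $k$ sites remain. For two tokens starting at $Y_i$ and $Y_j$, $d_k(i,j)$ counts the jumps made before they share a site.

Define a new law $\tilde\Pr$, leaving the law of the sites unchanged. While the tokens occupy $q$ distinct sites, multiply the deletion probabilities of those sites by $t$. Then divide all deletion probabilities by their sum,
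$$
\chi_l=1-q(1-t)/l+O(\varepsilon/l).
$$
Let $I$ be the number of jumps during the modified steps, up to the time when $k\ge K$ sites remain. For any nonnegative $F$ determined by that time,
$$
E[t^IF]=\tilde E\Big[F\prod_{\text{modified }l>k}\chi_l\Big],\qquad\text{and}\qquad \prod_{l=s+1}^M\chi_l\asymp(s/M)^{q(1-t)} \tag{7.2}
$$
whenever the steps $l>s\ge K$ are all modified. The second statement uses $\varepsilon\log M\le1$.

**Lemma 7.2**: *Let $K\le k\le M$ and $A\ge1$. Given $Z_1$ and $Z_2$, the $\tilde\Pr$-probability that a token travels more than $Ak^{-1/r}$ by the time $k$ sites remain is at most $Ce^{-c\sqrt A}$.*

*Proof.* Under $\tilde\Pr$, each site is deleted at step $l$ with conditional probability at most $\beta_l=(1+C\varepsilon)/l+C/l^2$.

We first bound the probability of a hole. Fix a subset $O$ of the unit ball, with volume $|O|$, and let $n_l$ count the sites in $O$ when $l$ sites remain. For $s\ge K$, set $y_s=0$ and $y_l=y_{l-1}+\beta_l(1-y_{l-1})$ for $l>s$. Given the history before step $l$, and with $0^0=1$,
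$$
\tilde E\big[y_{l-1}^{\,n_{l-1}}\big]\le y_{l-1}^{\,n_l}+n_l\beta_l\,y_{l-1}^{\,n_l-1}(1-y_{l-1})\le y_l^{\,n_l}.
$$
Hence $\tilde\Pr(n_s=0|Z)\le y_M^{\,n_M}$, where $1-y_M=\prod_{l>s}(1-\beta_l)\ge cs/M$. Integrating over $Z_3,\dots,Z_M$ one at a time gives
$$
\tilde\Pr(n_s=0|Z_1,Z_2)\le e^{-cs|O|}. \tag{7.3}
$$

Now put $D=Ak^{-1/r}$, $k_j=2^jk$ and $h_j=\sqrt A\,2^{-j/(2r)}k^{-1/r}$, for $j\ge0$ with $k_j<M$. Call the steps $k_j<l\le k_{j+1}$ block $j$.

Consider the part of the unit ball within $D$ of the token's start. It has an $h_j$-net of at most $CA^{r/2}2^{j/2}$ points. By (7.3), all its points are within $2h_j$ of one of the last $k_j$ sites, except with probability
$$
CA^{r/2}2^{j/2}\exp(-cA^{r/2}2^{j/2}).
$$
On that event, every jump from this region during block $j$ has length at most $2h_j$.

The conditional jump probabilities in a block sum to at most $2$, so the number of jumps has a bounded exponential moment. It exceeds $c_0\sqrt A\,2^{j/(4r)}$ with probability at most $C\exp(-c_0\sqrt A\,2^{j/(4r)})$. Choose $c_0$ so that $2c_0\sum_{j\ge0}2^{-j/(4r)}=1$.

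If none of these exceptional events occurs, induction over the jumps bounds the distance travelled by $\sum_j2h_jc_0\sqrt A\,2^{j/(4r)}\le D$. The exceptional probabilities sum to at most $Ce^{-c\sqrt A}$. ∎

**Lemma 7.3**: *For $K\le k\le M$,*
$$
EU_k\le CN(k/M)^{1-t},\qquad EH_k\le C\big\{v(t)+N^2(k/M)^{2-2t}\big\}. \tag{7.4}
$$
*In particular, $EH_K\le Cv(t)$. There is also a constant $A$ such that, for $k>K$,*
$$
E\big[W_k1\{\|Y_k\|\le A\eta\}\big]\ge c\,\eta^r(M/k)^t. \tag{7.5}
$$

*Proof.* With one token, $EU_k=M\,E[w(Z_1)t^I]$ and $Ew(Z_1)\asymp\eta^r$. The first bound follows from (7.2).

For (7.5), we require in addition that the token be within $A\eta$ of the origin when $k$ sites remain, and that its site be deleted at step $k$. Since $k^{-1/r}\le\eta$, Lemma 7.2 gives the first event conditional $\tilde\Pr$-probability at least $1/2$ when $A$ is large and $w(Z_1)>0$. The second has conditional probability at least $c/k$ under the original law. The expectation is therefore at least $cM\eta^r(k/M)^{1-t}/k$, which is (7.5).

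The diagonal terms of $H_k$ contribute at most $CN$. For the others, use two tokens. Let $T$ be the number of sites remaining when they meet, or $k$ if that is larger. By (7.2), the off-diagonal contribution is at most
$$
CM^2\,\tilde E\big[w(Z_1)w(Z_2)(T/M)^{2-2t}\big].
$$
Put $u=\|Z_1-Z_2\|$. If $T\ge s>k$, then one token has travelled at least $u/2$ by the time $s$ sites remain. By Lemma 7.2 this has conditional probability at most $C\exp\{-c(us^{1/r})^{1/2}\}$. Hence
$$
\tilde E[T^{2-2t}|Z_1,Z_2]\le Ck^{2-2t}+C\min(M,u^{-r})^{2-2t}.
$$
The pair $(Z_1,Z_2)$ has a bounded density, and $u\le2\eta$ when both weights are positive. Substituting $s=Mu^r$ bounds the contribution by
$$
CN^2(k/M)^{2-2t}+CN\int_0^{2^rN}\min(1,s^{2t-2})\,ds .
$$
This proves (7.4). ∎

Let $\mathcal T$ be the union of the sets $\Lambda_K(i)$ with $w_i>0$, and let $\ell_k=(\log^2n/k)^{1/r}$.

**Lemma 7.4**: *There is an event $\Omega$, determined by the data and of probability at least $1-n^{-3}$, on which:*

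*(a) $\sum_iw_i\asymp N$ and $\sum_{k>K}w_k^2\ge cN$;*

*(b) $J_K(i)\le C\log n$ for all $i$;*

*(c) every $k>K$ satisfies $\|Y_k-Y_{a(k)}\|\le\ell_k$ and has at most $\log^4n$ children; and*

*(d) for $k\in\mathcal T$, $a(k)$ is the nearest of all earlier observations, including those outside $B$.*

*Proof.* We use the following standard bound. If indicators have conditional probabilities with sum at most $\mu$, their total exceeds $y$ with probability at most $e^{2\mu-y}$.

Part (a) follows from Chernoff's bounds, since the conditional densities are comparable to the uniform density and $N\ge n^c$. For (b), a token jumps at step $l$ with probability at most $2/l$, and we take a union bound over its starting site.

For (c), the edge from $k$ is longer than $\ell_k$ with probability at most $\exp(-c\log^2n)$. Otherwise, a child $i$ of $k$ satisfies $\|Y_i-Y_k\|\le\ell_i$. These events have conditional probabilities with sum at most $C\log^3n$.

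By (b) and (c), each $k\in\mathcal T$ has $\|Y_k\|\le\eta+C\ell_K\log n=o(1)$. Its parent is within $o(1)$ of it, and is thus closer than any point outside the unit ball. This proves (d). ∎

### 7.2 Proof of Theorem 3.1

Choose $0<\kappa_-\le\kappa\le\kappa_+<1$ with $\gamma_j\ge c\kappa_-^j$ and $\tau_j\le C\kappa_+^j$, and put $\rho_\pm=\kappa_\pm^m$. These numbers may be taken arbitrarily close to $\kappa$, and equal to $\kappa$ under Assumption 2.1(iii). Unless shown otherwise, $W$, $U$ and $H$ are evaluated at $t=\rho_+$.

Let $\mathbf X$ denote the data, and work on $\Omega$. Since $\eta\log n\to0$, Lemma 7.1 applies along ancestral lines with $\bar\kappa^j$ replaced by $C\kappa_+^j$. Put $\xi_k=\theta_{km}$, and let $\mathcal F_k$ be generated by $\mathbf X$ and the chains at visits $1,\dots,k$.

**Step 1: the starting error.** Take $i>K$ with $w_i>0$. List $\Lambda_K(i)$ as $k_1<\dots<k_J=i$, and put $k_0=a(k_1)$. For $0\le s<J$, we have $E[e_i|\mathcal F_{k_s}]=\varphi_{ik_s}(\xi_{k_s})$, where
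$$
\varphi_{ik_s}=P^m_{X_{k_{s+1}}}\cdots P^m_{X_{k_{J-1}}}\Big(\frac1m\sum_{j=1}^mP_{X_i}^j\psi-g(X_i)\Big),\qquad \mathrm{osc}(\varphi_{ik_s})\le C\rho_+^{J-s}.
$$
Invariance of each posterior under its own kernel gives
$$
E[e_i|\mathcal F_K]=\big\{\varphi_{ik_0}(\xi_{k_0})-\Pi_{X_{k_0}}\varphi_{ik_0}\big\}+\sum_{s=1}^J\big(\Pi_{X_{k_{s-1}}}-\Pi_{X_{k_s}}\big)\varphi_{ik_{s-1}}.
$$
The first term is $O(\rho_+^J)$. The $s$-th term of the sum depends only on $\mathbf X$ and is $O(\eta\ell_{k_s}\rho_+^{J-s})$. For $i\le K$, the error $e_i$ is bounded and $J_K(i)=0$. Summing over $i$, and writing $D_K=E[S|\mathcal F_K]-E[S|\mathbf X]$, we obtain
$$
|E[S|\mathcal F_K]|\le C(U_K+R_n),\qquad |D_K|\le CU_K,\qquad R_n=\eta\sum_{k>K}\ell_kW_k. \tag{7.6}
$$

By (7.1), the sum of $W_l$ over $k<l\le\min(2k,M)$ is at most $CH_{\min(2k,M)}^{1/2}$. Apply (7.4) to these blocks, with $k=K,2K,4K,\dots$. The function $k^{-1/r}(k/M)^{1-\rho_+}$ is monotone, so it is largest at one end of the range. Therefore
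$$
(ER_n^2)^{1/2}\le C\eta\log^3n\,\big\{v(\rho_+)^{1/2}+NM^{-1/r}\big\}=o\big(v(\rho_+)^{1/2}\big). \tag{7.7}
$$
The last step uses $\eta NM^{-1/r}=N^{1/2}(b^2N^{1-2/r})^{1/2}$ and Assumption 2.3(ii).

**Step 2: the upper bound.** For $k>K$, let $D_k=E[S|\mathcal F_k]-E[S|\mathcal F_{k-1}]$. Both $D_k$ and $W_k$ vanish for $k\notin\mathcal T$. For $k\in\mathcal T$, $D_k$ is obtained by centring
$$
w_ke_k+\sum_{i\succ k}w_i\varphi_{ik}(\xi_k)
$$
at its conditional mean given $\xi_{a(k)}$. Hence
$$
|D_k|\le CW_k. \tag{7.8}
$$
By (7.1), (7.4) and (7.6)–(7.8), $E[S^21_\Omega]\le Cv(\rho_+)$. Since $\Delta_n$ is bounded, Lemma 7.4(a) gives
$$
E\Delta_n^2\le Cv(\rho_+)/N^2. \tag{7.9}
$$

**Step 3: a lower bound for each increment.** Let $\sigma_k^2=E[D_k^2|\mathcal F_{k-1}]$ for $k\in\mathcal T$. Condition also on the first $m-1$ draws of chain $k$. Up to a constant, $D_k$ then equals $F_k(\xi_k)$, where
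$$
F_k=\frac{w_k}m\psi+\sum_{i\succ k}w_i\varphi_{ik}.
$$
The conditional law of $\xi_k$ is within $C\eta$ of a law that dominates $c\Pi$. Thus $\sigma_k^2\ge c\,\mathrm{Var}_\Pi(F_k)-C\eta W_k^2$.

Let $F_k^0$ be $F_k$ with every kernel replaced by $P$. Lemma 7.1 gives $\mathrm{osc}(F_k-F_k^0)\le C\eta\log n\;W_k$. Moreover,
$$
\mathrm{Cov}_\Pi(\psi,F_k^0)=\frac{w_k\gamma_0}m+\sum_{i\succ k}\frac{w_i}m\sum_{j=1}^m\gamma_{m(J_k(i)-1)+j}\ge c\,W_k(\rho_-).
$$
By the Cauchy–Schwarz inequality, $\sigma_k^2\ge cW_k(\rho_-)^2-C\eta W_k(\rho_+)^2$. Writing $s_n^2=\mathrm{Var}(S|\mathbf X)$, we conclude that
$$
s_n^2\ge c\sum_{k>K}W_k(\rho_-)^2-C\eta H_K(\rho_+). \tag{7.10}
$$

**Step 4: the lower bound.** Take $t=\rho_-$ and $v=v(t)$. Put $\alpha_k=(M/k)^t\,1\{\|Y_k\|\le A\eta\}$, and define
$$
\Sigma=\sum_{k>K}W_k(t)^2,\qquad \Gamma=\sum_{k>K}\alpha_k^2,\qquad \Xi=\sum_{k>K}\alpha_kW_k(t)\le(\Gamma\Sigma)^{1/2}.
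$$
Note that $\eta^r\sum_{k>K}(M/k)^{2t}\asymp v$. Then (7.5) gives $E\Xi\ge cv$, while (7.1) and (7.4) give $E\Sigma\le Cv$. The bounds on the conditional densities give $E\Gamma^2\le C(v^2+N^{2t}v)\le Cv^2$. By Hölder's inequality,
$$
E\Xi^{4/3}\le(E\Gamma^2)^{1/3}(E\Sigma)^{2/3}\le Cv^{4/3}.
$$
The Paley–Zygmund inequality now gives $\Pr(\Xi\ge cv)\ge c$. Markov's inequality for $\Gamma$ then gives $\Pr(\Sigma\ge cv)\ge c$.

If $\rho_-$ and $\rho_+$ are close enough, then $\eta v(\rho_+)\le\eta N^{2(\rho_+-\rho_-)}v(\rho_-)=o(v(\rho_-))$. Apply Markov's inequality to $H_K$ and use (7.10). We obtain an event $\Omega'\subset\Omega$, determined by the data and of probability at least $c$, on which
$$
s_n^2\ge cv(\rho_-),\qquad H_K\le Cv(\rho_+).
$$
Hence $E(\Delta_n-a_n)^2\ge cv(\rho_-)/N^2$. Together with (7.9), letting $\rho_\pm\to\rho$ proves (i).

Under the conditions of (ii), we can arrange that $v(\rho_-)\asymp v(\rho_+)\asymp N^2\epsilon_N^2$. This gives the exact order. Further, $S-E[S|\mathbf X]=\sum_{k\ge K}D_k$. By (7.1), (7.6), (7.8) and the Azuma–Hoeffding inequality, its conditional fourth moment is at most $CH_K^2$, which is at most $Cs_n^4$ on $\Omega'$.

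For any function $a$ of the data, it follows that $E[(S-a)^4|\mathbf X]\le C\,(E[(S-a)^2|\mathbf X])^2$ on $\Omega'$. The Paley–Zygmund inequality gives $\Pr(|S-a|\ge s_n/2\,|\,\mathbf X)\ge c$ there. Taking $a=a_n\sum_iw_i$ proves (ii). ∎

### 7.3 Proof of Theorem 3.2

Fix $\rho_+<t<1/2$, and write $H'=H_K(t)$, so that $H'=O_P(N)$. By (7.4), $U_K=O_P(N^{\rho_+})$. Then (7.6) and (7.7) give
$$
S=\sum_{k>K}D_k+o_P(\sqrt N).
$$
By (7.10) and Lemma 7.4(a), $s_n^2\ge cN$ with probability tending to one. Also $s_n^2\le CH_K=O_P(N)$.

For a fixed integer $h$, separate the descendants within $h$ generations from the rest. Lemma 7.4(c) and (7.1) give
$$
\max_{k>K}W_k\le C(h+1)(\log n)^{4h}+C(\rho_+/t)^h\sqrt{H'}.
$$
Since $h$ is arbitrary, $\max_{k>K}W_k=o_P(\sqrt N)$. By (7.8), the increments are uniformly negligible.

We next need a covariance bound. Let $k$ and $l$ belong to $\mathcal T\cup\{1,\dots,K\}$. Let $o$ be the largest element of $\Lambda_K(k)\cap\Lambda_K(l)$, or $K$ if there is none. Consider functions $f$ and $f'$ of chains $k$ and $l$, including their starting values, with $|f|,|f'|\le1$. Given $\mathcal F_o$ they are independent. Their conditional means have oscillations at most $C\rho_+^{J_o(k)}$ and $C\rho_+^{J_o(l)}$. Therefore
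$$
|\mathrm{Cov}(f,f'|\mathbf X)|\le C\rho_+^{d_K(k,l)}. \tag{7.11}
$$

Each $\sigma_k^2$ is a function of the starting value of chain $k$ and is at most $CW_k^2$. Hence
$$
\mathrm{Var}\Big(\sum_{k\in\mathcal T}\sigma_k^2\,\Big|\,\mathbf X\Big)\le C\max_{k>K}W_k^2\sum_{k,l>K}W_kW_l\,\rho_+^{d_K(k,l)}.
$$
Expand $W_k$ and $W_l$ in the last sum. The triangle inequality for $d_K$ bounds the coefficient of $w_iw_j$ by
$$
\sum_{k\in\Lambda_K(i)}\sum_{l\in\Lambda_K(j)}\rho_+^{J_k(i)+d_K(k,l)+J_l(j)}\le(1-\rho_+/t)^{-2}\,t^{d_K(i,j)}.
$$
The variance is thus at most $CH'\max_kW_k^2=o_P(N^2)$. Since $|D_K|\le CU_K$, we get $\sum_k\sigma_k^2=s_n^2+o_P(N)$.

A martingale array whose increments are uniformly negligible, and whose conditional variances sum to one in probability, is asymptotically standard normal (Hall and Heyde 1980, Chapter 3). Applying this given $\mathbf X$, along almost surely convergent subsequences, yields $S/s_n\to_D\mathcal N(0,1)$.

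It remains to show that $s_n^2=V_n+o_P(N)$. For $w_iw_j>0$, both $\mathrm{Cov}(e_i,e_j|\mathbf X)$ and $c_{ij}$ are $O(\rho_+^{d_K(i,j)})$. This follows from (7.11) and from $\gamma_j\le C\kappa_+^j$. Fix $h$ and divide the pairs into three groups.

- Pairs with $d_K(i,j)>h$ contribute at most $C(\rho_+/t)^hH'$ to either sum.
- Pairs with $d_K(i,j)\le h$ and $J_K(i)\le3h$ have $J_K(j)\le4h$. They contribute at most $C\rho_+^{-7h}U_K^2=o_P(N)$.
- Each remaining pair has a last common ancestor $o$ with $J_K(o)>2h$. The starting value of chain $o$ therefore has a law within $C(\rho_+^{2h}+h\eta)$ of $\Pi$. Replace that law by $\Pi$, and replace the $O(h)$ kernels leading from it to chains $i$ and $j$ by $P$. This changes the covariance by at most $C(\rho_+^{2h}+h\eta)$. By reversibility, the new covariance is $c_{ij}$.

The weights $w_iw_j$ in the third group sum to at most $t^{-h}H'$. Altogether,
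$$
|s_n^2-V_n|\le C(\rho_+/t)^hH'+o_P(N).
$$
Letting $h\to\infty$ completes the proof. ∎

### 7.4 Proof of Theorem 4.1

Return to the original labels and condition on the data. The Doeblin condition makes $\tau_j$ decay geometrically, so Lemma 7.1 applies with a fixed $\bar\kappa<1$. Only $O((b/\delta)^r)$ cubes meet the kernel window, and they lie within $2b$ of $x$. Draws in different cubes are independent.

In one cube, list all the draws in order as $\zeta_1,\dots,\zeta_T$. They form a Markov chain with kernels $P_{z_1},\dots,P_{z_T}$, where $z_k$ is the observation to which draw $k$ belongs. Put $u_k=L((z_k-x)/b)$. The cube contributes $\sum_ku_k\{\psi(\zeta_k)-g(z_k)\}$ to $mS$.

**The mean.** Put $\mu_k=E\psi(\zeta_k)-g(z_k)$. Telescoping as in Step 1 gives
$$
\mu_k=\sum_{s=2}^k(\Pi_{z_{s-1}}-\Pi_{z_s})P_{z_s}\cdots P_{z_k}\psi+O(\bar\kappa^k).
$$
In particular, $|\mu_k|\le C(\delta+\bar\kappa^k)$. Replacing each kernel by $P_{z_1}$ changes the sum by $O(\delta^2)$, by Lemma 7.1. After this replacement, the first-order terms cancel when we sum over $k$:
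$$
\sum_{k=2}^T\sum_{s=2}^k(\Pi_{z_{s-1}}-\Pi_{z_s})P_{z_1}^{k-s+1}\psi=\sum_{j=1}^{T-1}(\Pi_{z_1}-\Pi_{z_{T-j+1}})P_{z_1}^j\psi=O(\delta).
$$
Thus $\sum_k\mu_k=O(1+T\delta^2)$. Since $|u_k-u_1|\le C\delta/b$, we obtain $\sum_ku_k\mu_k=O(1+T\delta^2/b)$. Summing over cubes,
$$
E[mS|\mathbf X]=O\big((b/\delta)^r\big)+O_P(\nu_n\delta^2/b)=o_P(\sqrt{\nu_n}).
$$

**The variance.** The same telescoping, applied to any bounded function, shows that the law of $\zeta_k$ is within $C(b+\bar\kappa^k)$ of $\Pi$. Hence the covariance of $\psi(\zeta_k)$ and $\psi(\zeta_{k+j})$ equals $\gamma_j+O((j+1)b+\bar\kappa^k)$. By Lemma 7.1 it is also $O(\bar\kappa^j)$.

The weights vary by $O(\delta/b)$ within a cube, and the number of cubes is $o(\nu_n)$. Truncating at a fixed lag and then letting that lag increase gives
$$
\mathrm{Var}(mS|\mathbf X)=m\lambda(x)\sum_iw_i^2+o_P(\nu_n).
$$
Similarly, the individual variances sum to $m\gamma_0\sum_iw_i^2+o_P(\nu_n)$, which diverges.

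**Normality.** Concatenate the cubes into one Markov chain, in which the move to a new cube does not depend on the current state. By Assumption 2.1(i), every transition kernel $Q$ of this chain satisfies $\sup_{\theta,\theta'}\|Q(\theta,\cdot)-Q(\theta',\cdot)\|\le1-c$.

Dobrushin's theorem states that, for a triangular array of such chains, a standardised sum of uniformly bounded functions of the states is asymptotically normal whenever the individual variances have a divergent sum (Sethuraman and Varadhan 2005, Theorem 1.1). Apply it given $\mathbf X$, along subsequences. The result follows from
$$
\sqrt{m\textstyle\sum_iw_i}\;\Delta_n=\frac{mS}{\sqrt{m\sum_iw_i}}
$$
and Assumption 4.1(i). ∎
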